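# Learning Recursive Prolog Programs with Polynomially Many Mind Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that updates its guess quickly may still need very many guesses, or never settle on one. Krishna Rao gave a consistent and conservative algorithm with polynomial update time for one-recursive Prolog programs, without a bound on the number of guesses. We obtain these three properties, together with convergence and a bound on mind changes, for a larger class. It allows recursion on several arguments, mutual recursion, splitting as in `merge-sort`, accumulators, and outputs assembled by any number of constructors and calls to `append`. The learner sees only positive examples of the top predicate, in any order. When the part of the program that inspects data has bounded length, the number of mind changes is polynomial in the program length. Randomization makes it linear in expectation, and logarithmic when outputs are assembled by constructors alone. Three lower bounds, valid already for one-recursive programs, explain the restrictions in the theorem.

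## 1. Introduction

In Gold's model of inductive inference [7], a learner reads examples and revises its guess until the guess is correct. A common efficiency requirement, going back to Angluin [1], is that the learner be consistent and conservative and update in polynomial time. This requirement is weak, because a learner can postpone its work until the sample is large [4, 22]. Pitt [22] therefore also required a polynomial bound on the number of errors.

Such bounds are scarce for recursive logic programs. Large classes are inferable from positive data when time is not restricted [11, 12], and others are learnable from entailment with queries [14]. The polynomial time algorithm of [2] handles programs with two clauses and no local variables. Cohen [5] obtains a polynomial error bound for a single determinate clause whose recursive calls have no outputs, and uses an extra oracle to add a base clause. Some classes of tree transducers are learnable from suitably chosen samples [16, 17]. For single-state sequential tree-to-string transducers, finding a consistent hypothesis takes polynomial time when the sample is closed under subtrees, and is NP-hard in general [21].

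Our starting point is Krishna Rao's algorithm for one-recursive programs [13], which allows local variables and invents auxiliary predicates. Theorem 2 of that paper states that the algorithm is consistent and conservative and updates in polynomial time. It does not state that the guesses converge, or bound their number. The paper asks for extensions to several recursive arguments and to other ways of splitting the input.

We give both extensions and the missing guarantees. We divide a program into a *frame*, which inspects data, and *templates*, which only assemble results. Neither is given to the learner. Let $c$ be the length of the frame and $m$ the total length of the templates.

- For each bound on the nesting of recursion, one algorithm is consistent and conservative, updates in polynomial time, and makes at most $(m+2)^{O(c^2)}$ mind changes. It identifies all total programs, and all partial programs whose frames obey a given length bound (Theorem 1).
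- For fixed $c$, all guesses can be kept inside the class. A randomized learner makes $O(m)$ mind changes in expectation, and $O(\log m)$ for templates without concatenation (Theorem 2).
- The restriction on partial programs cannot be dropped. Under standard assumptions, the update time must depend on the nesting, and the number of mind changes cannot be polynomial in $c$ (Theorem 3).

For fixed $c$, these learners meet Pitt's criterion. We know of no earlier result of this kind that allows several recursive clauses, invented predicates and unboundedly many local variables. The classes in [5, 16, 17, 21] let other parameters grow and are not contained in ours. Unlike the guesses in [13], ours need not be one-recursive.

The main step recovers the relevant intermediate results of a recursive computation from its final output, given a few numbers describing each template. These numbers and the associated graphs generalize Angluin's construction for one-variable patterns [1]. Here they are applied to many unknown templates at once, each consuming the outputs of the others. Programs with holes are familiar from sketching [23], and examples are propagated backwards through sketches in [19]. The use of finite tables while the sample is small is the delaying device of [4, 22]. We count every such table as a mind change.

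## 2. Preliminaries

Fix a finite many-sorted signature $\Sigma$ of constructors in which every type has a ground term. It includes the following types.

```
Nat   ::= 0 | s(Nat)
List  ::= [ ] | [item | List]
Btree ::= void | tree(Btree, item, Btree)
```

Items are constants from an infinite set, finitely many of which belong to $\Sigma$. Fix also finitely many built-in tests, decidable in polynomial time on ground terms and including $\neq$ on items. Unless stated otherwise, constants in $O(\cdot)$ depend only on these choices.

We call `Nat` and the list types *sequence types*. Each has an empty element $e$, namely `0` or `[ ]`, and a concatenation $\oplus$, computed by `plus` or `append`.

**Definition 1** The *parametric size* $[t]$ of a term is the linear expression in which each occurrence of a variable $X$ contributes $X$, the constants `0`, `[ ]` and `void` contribute zero, and every other symbol contributes one. Sizes add over sequences of terms.

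A ground term $t$ has $O([t]+1)$ symbols. We write $\|\cdot\|$ for the written length of a term, an atom or a set of atoms.

In an atom $p(\mathbf s;\mathbf t)$, the terms $\mathbf s$ are inputs and $\mathbf t$ are outputs. Our programs return at most one answer to each call. For a program $P$ with target predicate $p$, let $M(P)$ be the set of well-typed ground atoms $p(\mathbf s;\mathbf t)$ such that $P$ answers $\mathbf t$ on $\mathbf s$. We say that $P$ *covers* these atoms. It is *total* if it answers on every well-typed input.

**Definition 2** A *positive presentation* of $P$ is an infinite sequence whose members are exactly the atoms of $M(P)$. A learner knows the modes and types of $p$ and reads such a sequence. The *sample* $S$ is the set of atoms read so far. The learner is *consistent* if its guess always covers $S$. It is *conservative* if it keeps its guess whenever that guess covers the new atom. A replacement of the guess is a *mind change*.

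## 3. Linearly-moded frames

We distinguish *control* arguments, which may be inspected, from *passive* arguments, which may only be built into larger results. An atom is written $q(\mathbf s;\mathbf t\mid\mathbf u;\mathbf v)$, with the control inputs and outputs before the bar and the passive ones after it. Built-ins have only control inputs. The target predicate has no passive inputs, and examples do not show which of its outputs are passive.

**Definition 3** A *frame clause* is a well-typed clause

$$p_0(\mathbf s_0;\mathbf t_0\mid \mathbf Y_0;\mathbf h_0)\leftarrow p_1(\mathbf s_1;\mathbf t_1\mid\mathbf h_1;\mathbf Y_1),\ \ldots,\ p_n(\mathbf s_n;\mathbf t_n\mid\mathbf h_n;\mathbf Y_n)$$

satisfying the following conditions.

1. The $\mathbf s_i$ and $\mathbf t_i$ are sequences of $\Sigma$-terms. The members of $\mathbf Y_0,\ldots,\mathbf Y_n$ are distinct variables that occur in none of these terms.
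2. Each member of each $\mathbf h_i$ is a *hole* $h(X_1,\ldots,X_a)$, that is, a new typed symbol applied to distinct variables.
3. For $i\ge1$, every variable of $\mathbf s_i$ or $\mathbf h_i$ occurs in an input of the head or an output of an earlier body atom. Every variable of $\mathbf t_0$ or $\mathbf h_0$ occurs in an input of the head or an output of a body atom.

Write $A_i$ for the $i$-th atom of this clause. The next definition is that of [11], applied to control arguments.

**Definition 4** Let $I(q)$ be a set of control input positions for each predicate $q$. For an atom $A$, let $LI(A)$ be the inequality saying that the terms at these positions have total size at least that of the control outputs. A set of frame clauses is *linearly-moded* if, for some $I$, every clause satisfies:

1. $LI(A_1),\ldots,LI(A_{j-1})$ imply $[\mathbf s_0]\ge[\mathbf s_j]$ for each body atom $A_j$ that is not a built-in;
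2. $LI(A_1),\ldots,LI(A_n)$ imply $LI(A_0)$.

Variables range over the natural numbers in these implications.

A *component* is a strongly connected component of the call graph. A body atom is *recursive* if its predicate lies in the component of the head.

**Definition 5** A *frame* is a linearly-moded list of frame clauses in which each component is declared to be of one of three kinds.

- **Non-recursive**, of weight 0. Its clauses have no recursive atoms.
- **$k$-structural**, of weight $k$. Its predicates have at least $k$ control inputs and no passive inputs. For each recursive atom $A_j$, the sequence $\mathbf s_j$ arises from $\mathbf s_0$ by replacing one or more of the first $k$ terms by proper subterms.
- **Splitting**, of weight 1. Each predicate $q$ has a set $R(q)$ of control input positions with the following property. Let $\rho_i$ be the total size at these positions in $A_i$. For each recursive atom $A_j$, the inequalities $LI(A_1),\ldots,LI(A_{j-1})$ imply
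$$\rho_j<\rho_0\qquad\text{and}\qquad\sum_{1\le i\le j,\ A_i\text{ recursive}}\rho_i\le\rho_0 .$$

The *degree* is the largest total weight of the components along a path in the call graph. The *length* $c\ge2$ is the number of symbols, including declarations. The degree is at most $c$.

A call is evaluated by trying the clauses in order. To try a clause, match $\mathbf s_0$ with the inputs and evaluate the body from left to right, matching the answers with the $\mathbf t_i$. The first successful clause supplies the answer. In a splitting component, no further clause is tried once a clause has made a recursive call. These rules can be implemented in Prolog by cuts.

Each time evaluation reaches a hole, it creates a *gate* labelled by that hole. The arguments of the gate are earlier gates, for passive variables, and *leaves* labelled by ground terms, for control variables. A successful call of the target predicate thus returns its control outputs and a circuit with one *output gate* for each passive output.

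**Lemma 1** *Up to renaming, there are $c^{O(c)}$ frames of length at most $c$, and they can be listed in time $c^{O(c)}$. Such a frame of degree at most $d$ can be evaluated on input $\mathbf s$ in time $c^{O(c)}(\|\mathbf s\|+1)^{O(d+1)}$.*

*Proof.* A frame is a string of at most $c$ symbols over an alphabet of size $O(c)$. To test a string, try the $2^{O(c)}$ choices of $I$ and $R$. The negation of each required implication is an integer linear system in at most $c$ variables. Its feasibility can be decided in time $c^{O(c)}$ times a polynomial in its length [9].

Put $n=[\mathbf s]$. By induction on the evaluation, every answer satisfies its inequality $LI$, and every call other than a built-in has control inputs of size at most $n$. Hence all terms that arise have length polynomial in $c$ and $\|\mathbf s\|$.

Consider a call entering a $k$-structural component. It leads to at most $c\,(O(n+1))^k$ distinct calls in that component, since the first $k$ inputs remain subterms of the original ones and the others do not change. No call depends on itself. There are no passive inputs, so we can evaluate each distinct call once and reuse its result.

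In a splitting component, the calls form a tree. The $\rho$-values of the children of a node are each smaller than its own, and their sum is no larger. A tree with root value $\rho\ge1$ has at most $2\rho-1$ nodes of positive value. This follows by induction, distinguishing zero, one and at least two children of positive value. Nodes of value zero have no children, so the tree has $O(c(n+1))$ nodes.

Each evaluated call issues at most $c$ calls, and a path meets at most $c$ components. Multiplying the bounds along paths gives $c^{O(c)}(n+1)^d$ evaluated calls. Each creates at most $c$ gates and does polynomial work of its own. ∎

**Example 1** The main clause of `merge-sort` is

```
msort([X,Y|Xs]; Z) ← split(Xs; A,B), msort([X|A]; A1),
                     msort([Y|B]; B1), merge(A1,B1; Z)
```

The inequality for `split` is $Xs\ge A+B$. The recursive inputs have sizes $1+X+A$ and $1+Y+B$. Each is less than the size $2+X+Y+Xs$ of the head input, and their sum does not exceed it. So `msort` is splitting. The usual `split` and `merge` are splitting too, and the degree is 2. The same holds for `quick-sort`.

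**Remark:** A *one-recursive* program [13] is a well-typed, linearly-moded program without mutual recursion or passive arguments. Each body consists of tests, recursive calls and at most one further call, in that order. A recursive call replaces the first input by an immediate subterm of the same type, keeps the other inputs, and returns distinct new variables. Each head input is a variable or a constructor applied to variables. The head outputs are no larger than the head inputs when variables count as one.

As in [13], we assume that the least Herbrand model of such a program has at most one output for each predicate and input. The program is a frame whose recursive components are 1-structural. Our evaluation agrees with its least model. Indeed, by induction every body call returns its unique answer if one exists, so a clause succeeds exactly when it derives an answer.

## 4. Template programs

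**Definition 6** A *template* for a hole $h(X_1,\ldots,X_a)$ is an expression of the type of $h$, built from $X_1,\ldots,X_a$, the constructors in $\Sigma$, and $\oplus$. It is *plain* if it does not use $\oplus$. A *template program* is a frame with a template for each hole. Its passive outputs are the values of the output gates when each gate applies its template.

To obtain ordinary Prolog, replace each $\oplus$ by a call to `append` or `plus` with a new local variable. Templates never fail, so the frame alone determines the inputs on which a program answers.

**Example 2** In the following frame the output is passive.

```
trav(void; h1) ←
trav(tree(L,X,R); h2(X,A,B)) ← trav(L; A), trav(R; B)
```

Take `[ ]` for `h1`. The templates $A\oplus[X|B]$ and $[X|A\oplus B]$ for `h2` give inorder and preorder traversal. The $2^n$ templates $[X|C_1\oplus\cdots\oplus C_n]$ with $C_i\in\{A,B\}$ give pairwise inequivalent programs, as a three-node tree with distinct leaves shows. A single frame therefore supports exponentially many functions, and their outputs need not have linear size.

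We put templates into normal form using

$$e\oplus z=z,\qquad s(x)\oplus z=s(x\oplus z),\qquad [x|y]\oplus z=[x|y\oplus z],$$

associativity, and $X=X\oplus e$. In normal form, the left operands of $\oplus$ are exactly the occurrences of variables of sequence type. Normalization at most doubles the number of variable and constructor occurrences.

Regard $X\oplus\cdot$ as a unary symbol $X$, and variables of other types as constants. Templates are then exactly the well-typed terms over this extended signature. The plain ones are those in which each unary variable symbol is applied only to $e$.

The *code* of a template or ground term is its prefix notation, with the last symbol removed if its type is a sequence type. That symbol is always $e$, so coding is injective on each type. For a template $\tau$ and ground terms $x_1,\ldots,x_a$,

$$\mathrm{code}(\tau(x_1,\ldots,x_a))=\mathrm{code}(\tau)\,[X_1:=\mathrm{code}(x_1),\ldots,X_a:=\mathrm{code}(x_a)].\tag{1}$$

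To see this, note that the prefix notation of $x\oplus y$ is $\mathrm{code}(x)$ followed by the prefix notation of $y$. By induction, substituting the codes into the prefix notation of $\tau$ gives the prefix notation of its value. Then remove the final $e$ where required.

The *template length* $m$ of a program is the total length of its template codes. Its *width* is $w=\sum_h(a_h+1)^2$, where $a_h$ is the arity of the hole $h$. Since $\sum_h(a_h+1)\le c$, we have $w\le c^2$.

## 5. Algorithm for generating template programs

For a word $u$ over $\Sigma\cup\{X_1,\ldots,X_a\}$, let $\nu(u)=(\nu_0,\ldots,\nu_a)$. Here $\nu_0$ counts the symbols from $\Sigma$, and $\nu_j$ counts the occurrences of $X_j$.

**Definition 7** The *profile* of $u$ is $(\nu,f_1,\ldots,f_a)$, where $\nu=\nu(u)$ and $f_j$ is the count vector of the prefix before the first $X_j$. We put $f_j=0$ if $X_j$ does not occur.

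A *plan* is a frame together with a tuple $(\nu,f_1,\ldots,f_a)$ for each hole, such that $f_j\le\nu$, and $f_j=0$ whenever $\nu_j=0$. A program *follows* the plan if it has this frame and its template codes have these profiles. The *rank* of the plan is $c^c(m+2)^w$, where $m$ is the sum of all entries of its vectors $\nu$.

Every template program follows exactly one plan, and the two meanings of $m$ agree.

A plan gives each hole a *grid*. Its vertices are the vectors $z\in\mathbb N^{a+1}$ with $z\le\nu$. Subject to this bound, the edges leaving $z$ are:

- for each $\sigma\in\Sigma$, an edge labelled $\sigma$ that increases $z_0$ by one;
- for each $j\ge1$ with $z_j>0$ or $z=f_j$, an edge labelled $X_j$ that increases $z_j$ by one.

The paths from $0$ to $\nu$ correspond bijectively to the words with the given profile. Thus each template of a program following the plan has a path in its grid.

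There are $r^{O(1)}$ plans of rank at most $r$. They and their grids can be listed in time $r^{O(1)}$. Indeed, Lemma 1 lists the frames with $c^c\le r$. For each frame we choose $w$ numbers, each at most some $m$ with $(m+2)^w\le r$. Each grid has at most $r$ vertices.

The following function determines what one example says about a plan. At a gate, $\nu$ and $f_j$ refer to the hole labelling it. The *offset* of a factor of a word is the number of symbols before it.

**Function Prune**$(\pi,A)$

**Step 1.** Evaluate the frame of $\pi$ on the inputs of $A$. Reject if it fails or a control output differs from that in $A$.

**Step 2 (lengths, bottom-up).** For a leaf $g$, let $\lambda(g)$ be the length of its code. For a gate $g$ with arguments $g_1,\ldots,g_a$, put
$$\omega_g=(1,\lambda(g_1),\ldots,\lambda(g_a)),\qquad\lambda(g)=\nu\cdot\omega_g .$$

**Step 3 (words, top-down).** Assign words $W(g)$ as follows. Give each leaf its code, and each output gate the code of the corresponding output of $A$. Visit the gates in reverse order of creation. Call a gate *live* if it has received a word. For each live $g$ and each $j\ge1$ with $\nu_j>0$, give $g_j$ the factor of $W(g)$ of length $\lambda(g_j)$ at offset $f_j\cdot\omega_g$. Reject if a required factor does not exist, a node receives two different words, or a word $W(g)$ has length other than $\lambda(g)$.

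**Step 4 (edges).** Let $g$ be live, and consider an edge leaving $z$ in the grid of its hole. The edge *fits* $g$ if $W(g)$ contains, at offset $z\cdot\omega_g$, the symbol $\sigma$ when the label is $\sigma$, or the word $W(g_j)$ when the label is $X_j$. Return all edges that fail to fit some live gate of their hole.

The learner has two fixed parameters, $d$ and $b$, and considers only frames of degree at most $d$. The parameter $b$ matters only for partial programs.

```
Function Generate(S)
  for each plan π of rank at most ‖S‖, in order of rank do
    if Prune(π,A) rejects for no A in S then
      delete from the grids of π all edges returned by these calls;
      if every grid still contains the path of a template then
        let H be a program formed from such templates;
        let G be the set of frames of length at most b
          that answer on the inputs of every atom in S;
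        return H, restricted to inputs on which all frames in G answer;
  return the table of unit clauses S

Procedure Infer
  S := ∅;  Guess := the empty table;
  repeat
    read an atom A and add it to S;
    if Guess does not cover A then Guess := Generate(S)
  forever
```

The restriction is implemented by one extra clause. It calls renamed copies of the frames in $G$, with passive arguments removed, and then calls $H$.

**Example 3** Consider the following frame with passive output.

```
rev([ ]; h1) ←
rev([X|Xs]; h2(X,Z)) ← rev(Xs; Z)
```

Write $\bullet$ for the list constructor. The templates `[ ]` and $Z\oplus[X]$ have the empty code and the code $Z{\bullet}X$. The latter has $\nu=(1,1,1)$, $f_X=(1,0,1)$ and $f_Z=(0,0,0)$.

On the example `rev([1,2,3]; [3,2,1])`, Step 2 gives the four gates lengths $0,2,4,6$. Step 3 starts with ${\bullet}3{\bullet}2{\bullet}1$ and extracts ${\bullet}3{\bullet}2$, ${\bullet}3$ and the empty word. These are the results of the recursive calls, none of which was presented as an example.

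**Lemma 2** *A program following $\pi$ covers $A$ if and only if Prune$(\pi,A)$ does not reject and returns no edge on the path of any of its templates. For a plan of rank $r$ and degree at most $d$, Prune takes time $r^{O(1)}\|A\|^{O(d+1)}$.*

*Proof.* We may assume that Step 1 succeeds, since otherwise both conditions fail. Let $V(g)$ be the code of the value of node $g$ under the program. By (1) and induction, $|V(g)|=\lambda(g)$ for every node. For a gate, (1) also shows that $V(g)$ is a concatenation of one piece for each edge of the template path. The piece is $\sigma$ or $V(g_j)$, according to the label. The piece of an edge leaving $z$ has offset $z\cdot\omega_g$.

Suppose that the program covers $A$. We claim that every word given to a node $g$ equals $V(g)$. This is true of the initial assignments. If $W(g)=V(g)$ and $\nu_j>0$, the first $X_j$-edge of the path leaves $f_j$. The factor given to $g_j$ is therefore $V(g_j)$. The claim follows by top-down induction. So Step 3 does not reject, and every path edge fits every live gate of its hole.

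Conversely, suppose that there is no rejection and all path edges fit. We show by bottom-up induction that $V(g)=W(g)$ for leaves and live gates. For leaves this is immediate. If $g$ is live and $X_j$ occurs in its template, then $g_j$ is a leaf or is live, so $V(g_j)=W(g_j)$. Since the edges fit, each piece of $V(g)$ occurs in $W(g)$ at the same offset. Both words have length $\lambda(g)$, so they are equal. Applying this to the output gates shows that the program covers $A$.

For the time bound, use Lemma 1 and store lengths in binary. Each gate increases the largest length, taken to be at least one, by a factor of at most $m+1$. All lengths thus have polynomially many bits. Every word extracted in Step 3 is a factor of an output code of $A$. Step 4 makes one comparison for each pair of an edge and a live gate. ∎

Once a plan is fixed, the constraints on different templates are therefore independent of one another.

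**Lemma 3** *Let $\pi$ have rank $r$ and degree at most $d$. In time $r^{O(1)}\|S\|^{O(d+1)}$, one can count the programs that follow $\pi$ and cover a nonempty sample $S$. If there are any, one can find one or draw one uniformly at random. The same holds for programs with plain templates.*

Here and below, a randomized algorithm may draw a uniform integer from a given range.

*Proof.* If Prune rejects an example, there are no such programs. Otherwise, by Lemma 2, they are obtained by choosing independently for each hole a template whose path avoids all returned edges. Delete those edges. If the hole has a sequence type, add an edge labelled $e$ from $\nu$ to a new final vertex.

Let $N_T(y,z)$ count the terms of type $T$ over the extended signature whose prefix notation labels a path from $y$ to $z$. Then

$$N_T(y,z)=\sum\ \prod_{i=1}^{k}N_{T_i}(y_{i-1},y_i).$$

The sum ranges over the edges from $y$ to some $y_0$ labelled by a symbol of type $T_1\times\cdots\times T_k\to T$, and over the vertices $y_1,\ldots,y_k$, subject to $y_k=z$. Prefix notation is uniquely readable, and a word labels at most one path from a given vertex. Hence each term is counted once.

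The graph is acyclic and $k$ is bounded by the signature, so dynamic programming evaluates the recurrence in polynomial time. Following nonzero summands produces a template. Choosing summands with probability proportional to their values produces a uniform one. For plain templates, allow only $e$ as the argument of a unary variable symbol. ∎

We can now prove the main result.

**Theorem 1** *Let $P$ be a template program of degree at most $d$, with frame length $c$, width $w$ and template length $m$. On every positive presentation of $P$, the procedure Infer*

1. *is consistent;*
2. *is conservative;*
3. *updates in time $b^{O(b)}\|S\|^{O(d+1)}$, a polynomial that does not depend on $P$;*
4. *makes at most $c^{O(c)}(m+2)^{O(w)}+b^{O(b)}$ mind changes;*
5. *converges to a program $Q$ with $M(P)\subseteq M(Q)$, where equality holds if $P$ is total or $c\le b$.*

*Proof.* Item 2 holds by construction. By Lemma 2, the program $H$ chosen by Generate covers $S$. The restriction removes no atom of $S$, and a table covers $S$ as well. This proves item 1.

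Generate examines $\|S\|^{O(1)}$ plans and $b^{O(b)}$ further frames, so Lemmas 1 and 3 bound its time. To test a new atom against a guess other than a table, we evaluate the frames in $G$ and apply Lemma 2 to the plan of $H$. That plan has rank at most $\|S\|$. This proves item 3. The test never expands the passive values of $H$, which could be exponentially long.

For item 4, let $r=c^c(m+2)^w$ be the rank of the plan of $P$. This plan passes all tests in Generate. Consequently every chosen plan has rank at most $r$, and a table is returned only while $\|S\|<r$. Each mind change has one of three causes.

- *The guess is a table.* Every mind change adds a new atom to $S$, so this happens at most $r$ times.
- *A frame in $G$ fails on the new input.* That frame never returns to $G$, so this happens at most $b^{O(b)}$ times.
- *The program $H$ does not cover the new atom.* Let $\pi$ be its plan. By Lemma 2, Prune either rejects or returns an edge on a template path of $H$. Since $H$ covers all earlier examples, this is the first rejection of $\pi$, or the first time that this edge of $\pi$ is returned.

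The plans of rank at most $r$ and their edges number $r^{O(1)}$ in total. So the third cause occurs $r^{O(1)}$ times, which proves item 4.

There is therefore a last guess $Q$, and it covers $M(P)$ by consistency. Since $Q$ gives at most one answer per input, it agrees with $P$ wherever $P$ answers. This gives equality when $P$ is total. If $Q$ is a table, then $M(Q)\subseteq M(P)$. If $Q$ is not a table and $c\le b$, then $G$ contains the frame of $P$, so $Q$ answers only where $P$ does. This proves item 5. ∎

For a program without holes, item 4 is just the bound obtained by enumerating frames. The gain lies in the dependence on $m$, where enumeration would be exponential by Example 2. When the frame length is bounded, tables are unnecessary and this dependence can be reduced further.

**Theorem 2** *Fix $c$, and consider targets $P$ with frame length at most $c$ and template length $m$. There are*

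1. *a deterministic learner making $(m+2)^{O(c^2)}$ mind changes, whose guesses have template length at most $m$;*
2. *a randomized learner making $O((m+c\log(m+2))\log c)$ mind changes in expectation;*
3. *for plain templates, a randomized learner making $O(c^3\log(m+2))$ mind changes in expectation.*

*All three are consistent and conservative, update in time polynomial in $\|S\|$, and guess only template programs of frame length at most $c$. Each converges to a program that covers $M(P)$, and hence is equivalent to $P$ when $P$ is total. The expectations hold for every presentation fixed in advance.*

*Proof.* All frames in this proof have length at most $c$. Each learner makes its first guess after the first example, and changes it only when it is refuted.

*Short consistent programs.* We first show that some program covering $S$ has template length $O(c\|S\|)$. Run Prune on $S$ with the plan of $P$. If a hole has no live gate in any example, replace its template by a fixed ground term. In each other template, delete every variable symbol whose value has empty code at all live gates of that hole. Such a symbol is unary, so the result is a template, and it is plain if the original was.

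By bottom-up induction, these changes preserve the values of the gates that were live. Their codes have length at most $\|S\|$. Hence, in each template of the second kind, there are at most $\|S\|$ symbols from $\Sigma$ and at most $\|S\|$ occurrences of each remaining variable. This gives the bound.

*Item 1.* Use Lemma 3 to choose a consistent program of least template length. By the preceding bound, only polynomially many plans are examined. Only plans of template length at most $m$ are chosen. Counting their rejections and edges, as in Theorem 1, bounds the mind changes.

*Random choice.* We use the following known argument; see Maass [20]. Suppose that a set of $K$ candidates shrinks according to a fixed schedule. Choose a surviving candidate uniformly, and choose again whenever the chosen one disappears and survivors remain. The expected number of choices is at most $H_K=1+1/2+\cdots+1/K$.

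To prove this, order the candidates by time of disappearance, latest first. If the $j$-th is chosen, at most $j-1$ remain at the next choice. Induction bounds the expectation by $1+\frac1K\sum_{j=0}^{K-1}H_j=H_K$.

*Item 2.* Take the least $M\in\{1,2,4,\ldots\}$ for which some consistent program has template length at most $M$, and choose uniformly among these programs. Each follows exactly one plan, so Lemma 3 permits this. Since $M=O(c\|S\|)$, the time is polynomial.

At level $M$ there are $c^{O(M+c)}$ programs, and the presentation alone determines when each becomes inconsistent. The level therefore costs $O((M+c)\log c)$ choices in expectation. Summing up to the first $M\ge m$ gives the bound.

*Item 3.* Call a plan *viable* if some program with plain templates follows it and covers $S$. When the guess is refuted but its plan is still viable, choose another such program for the same plan. Otherwise take the least $M\in\{2,4,16,\ldots,2^{2^i},\ldots\}$ admitting a viable plan of template length at most $M$. Choose such a plan uniformly, and then a consistent program with plain templates following it. Here $M=O(c^2\|S\|^2)$, so the time is polynomial.

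At level $M$ there are $M^{O(c^2)}$ plans. The logarithms of the levels used sum to $O(\log(m+2))$. The expected number of plan choices is thus $O(c^2\log(m+2))$. It remains to show that at most $c$ refutations leave any chosen plan viable.

Consider finitely many such refutations, and let $P^*$ witness viability after the last one. By Lemma 2, each refuted guess has a path edge that does not fit some live gate of the refuting example. Charge the refutation to the hole of that gate.

Fix a hole of arity $a$ with $n$ charges. Let $\tau_1,\ldots,\tau_n$ be its templates in the corresponding guesses, in order, and let $\tau^*$ be its template in $P^*$. View them as ordinary first-order terms. Let $\theta_i$ assign to its variables their values under $P^*$ at the gate $g$ of the $i$-th charge.

By the proof of Lemma 2, a template $\tau$ with the given profile satisfies $\mathrm{code}(\tau\theta_i)=W(g)$ exactly when all its path edges fit $g$. Both $P^*$ and the later guesses cover the example in question. Hence

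$$\tau_i\theta_i\ne\tau^*\theta_i,\qquad \tau_j\theta_i=\tau^*\theta_i\quad\text{for }j>i .$$

We finish with the dimension argument for unification [15]. Unify the equations $\tau_i=\tau^*$ successively for $i=n,n-1,\ldots,2$. This succeeds, since $\theta_1$ solves them all. The substitution $\theta_i$ shows that the $i$-th equation does not follow from those already processed. Its sides therefore differ under the current most general unifier, and unifying them eliminates another variable. Thus $n-1\le a$. The total number of charges is at most $\sum_h(a_h+1)\le c$.

Finally, for a given $P$ each learner uses only finitely many programs and never returns to a refuted one. It therefore converges, and its last guess covers $M(P)$. ∎

## 6. Limits of efficient inference

Call a deterministic learner *efficient* if, on every sequence of atoms, it is consistent and conservative, its guesses give at most one answer per input, and one polynomial bounds its update time. It may stop with an error instead of changing its guess. For fixed $d$ and $b$, Infer is efficient if it stops on two different atoms with the same inputs.

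**Theorem 3**

1. *No learner identifies all one-recursive programs from positive presentations. The same is true of the template programs of degree at most 1.*
2. *Under the exponential time hypothesis, no efficient learner identifies all total one-recursive programs.*
3. *Suppose that an efficient learner identifies all total one-recursive programs with one predicate and three clauses, making a number of mind changes polynomial in the program length. Then RSA can be inverted in probabilistic polynomial time.*

In particular, under the exponential time hypothesis, the three properties stated in [13] cannot hold with a single polynomial for a learner that identifies even the total programs of that class. Related reductions for other recursive programs appear in [6].

*Proof.* (1) Take the clauses $q_n([\,])\leftarrow$ for $n\ge0$, and

$$q_n([X|L])\leftarrow q_n(L),\ q_{n-1}(L)\qquad(n\ge1).$$

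Then $q_n$ accepts the lists of length at most $n$. These sets form a strictly increasing chain whose union is accepted by the one-recursive program `list`. A class containing such a chain and its union is not identifiable from positive data, by Gold's argument [7]. Deleting the redundant atom $q_n(L)$ gives degree 0, and `list` has degree 1.

(2) Fix $k\ge3$. Form a pattern of $\ell=k(k-1)$ letters by concatenating the pairs $u_iu_j$, for $1\le i<j\le k$, in lexicographic order. An *occurrence* in a list consists of $\ell$ increasing positions such that the two positions of each pair are adjacent, and equal letters receive equal items.

Encode a graph $\Gamma$ by the list $L_\Gamma$ of its edges $x,y$ with $x<y$, in lexicographic order, each followed by a fresh item. Every pattern letter occurs at least twice, so an occurrence uses no fresh item. Thus there is an occurrence exactly when $\Gamma$ has a $k$-clique.

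Write $\mathbf X$ for $X_1,\ldots,X_i$. Let $C$ stand for $B'$ when $i$ is even and for $B$ when $i$ is odd. For $0\le i<\ell$, take

$$\begin{aligned}
p_i([\,],\mathbf X,B;B)&\leftarrow\\
p_i([X|L],\mathbf X,B;Z)&\leftarrow p_i(L,\mathbf X,B;B'),\ p_{i+1}(L,\mathbf X,X,C;Z).
\end{aligned}$$

If letter $i+1$ has already appeared, choose an earlier position $j$ with that letter. Replace $X$ by $X_j$ in the second clause, and add

$$p_i([X|L],\mathbf X,B;C)\leftarrow X\ne X_j,\ p_i(L,\mathbf X,B;B').$$

Finally add $p_\ell(L,X_1,\ldots,X_\ell,B;0)\leftarrow$. The variables $B$, $B'$ and $Z$ have type `Nat`.

This program is total and one-recursive, with $I$ selecting the position of $B$. By induction, $p_i$ returns $0$ if the items chosen so far can be extended to an occurrence using its list, and returns $B$ otherwise. For odd $i$, the extension must start at the head of the list. Hence the program covers $A_\Gamma=p_0(L_\Gamma,s(0);0)$ exactly when $\Gamma$ has a $k$-clique.

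Suppose that an efficient learner identifies this program, and fix a finite sequence after which its guess is correct. Given $\Gamma$, feed it this sequence followed by $A_\Gamma$. It keeps its guess exactly when $\Gamma$ has a $k$-clique. So for each $k$ we can decide $k$-clique on $N$ vertices in time $O_k(N^\alpha)$, with $\alpha$ independent of $k$.

Split the vertices of an $n$-vertex graph into $k$ nearly equal groups. The graph is 3-colourable exactly when the groups have pairwise compatible proper colourings. This is a $k$-clique problem on at most $k3^{\lceil n/k\rceil}$ vertices. Thus 3-colourability is decidable in time $O(2^{\varepsilon n})$ for every $\varepsilon>0$, which contradicts the exponential time hypothesis [8].

(3) Let $\varphi$ be a Boolean formula in $n$ variables of depth at most $D=O(\log n)$. By Barrington's theorem [3], it has a branching program of $4^D$ instructions, each choosing a permutation of $\{1,\ldots,5\}$ according to one variable. Their product is a fixed 5-cycle $\gamma$ if $\varphi(x)=1$, and the identity otherwise.

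Pad with identity instructions to length $K=n4^D$, so that the program reads in order the word $L_x$ consisting of $4^D$ copies of $x$. Let $\alpha_{i,\beta}$ be the permutation chosen by instruction $i\in\mathbb Z_K$ on bit $\beta$. For each $\beta$, the map $\delta_\beta(i,j)=(i+1,\alpha_{i,\beta}(j))$ permutes $\mathbb Z_K\times\{1,\ldots,5\}$. With item variables $\mathbf Y$ and $\mathbf Z$ indexed by this set, take

$$\begin{aligned}
p([\,],U,\mathbf Y;\mathbf Y)&\leftarrow\\
p([U|L],U,\mathbf Y;(Z_{\delta_1(q)})_q)&\leftarrow p(L,U,\mathbf Y;\mathbf Z)\\
p([X|L],U,\mathbf Y;(Z_{\delta_0(q)})_q)&\leftarrow X\ne U,\ p(L,U,\mathbf Y;\mathbf Z).
\end{aligned}$$

This is a total one-recursive program of length $O(K)$, with $I$ selecting $\mathbf Y$. Use two items as bits. Take the list $L_x$, put $U=1$, and let $\mathbf Y$ be the indicator vector of $(0,1)$. The output is the indicator of $(0,1)$ if $\varphi(x)=0$, and of $(0,\gamma^{-1}(1))$ otherwise. Call the two corresponding atoms $A_0(x)$ and $A_1(x)$. Both can be written down without knowing $\varphi$.

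To predict $\varphi(x)$, run a copy of the learner on $A_0(x)$, and predict 0 exactly when it keeps its guess. After a wrong prediction, give the true atom to the learner itself. A guess covers at most one of the two atoms, so each wrong prediction causes a mind change.

We thus predict formulas of logarithmic depth in polynomial time with polynomially many mistakes. Such a predictor yields a polynomial time PAC predictor [18]. Kearns and Valiant [10] showed that a PAC predictor for these formulas inverts RSA in probabilistic polynomial time. ∎

## 7. Conclusion

Consistent and conservative inference with polynomial update time extends to programs with several recursive arguments, general splitting and large output expressions. For bounded frames it also admits polynomially many mind changes, whatever the order of the examples. The reason is that a plan fixes the length and location of every relevant intermediate result. The recursive learning problem then separates into one path problem for each template.

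Our bound remains exponential in the frame length, and Theorem 3 rules out only a polynomial dependence. We have not determined whether the logarithmic bound of Theorem 2 extends to templates with concatenation, or whether similar bounds hold for programs with several answers per input.

## References

[1] D. Angluin (1980), *Finding patterns common to a set of strings*, J. Comput. Syst. Sci. **21**, pp. 46-62.

[2] H. Arimura, H. Ishizaka and T. Shinohara (1992), *Polynomial time inference of a subclass of context-free transformations*, Proc. COLT'92, pp. 136-143.

[3] D.A. Barrington (1989), *Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹*, J. Comput. Syst. Sci. **38**, pp. 150-164.

[4] J. Case and T. Kötzing (2009), *Difficulties in forcing fairness of polynomial time inductive inference*, Proc. ALT'09.

[5] W.W. Cohen (1995), *Pac-learning recursive logic programs: efficient algorithms*, J. Artif. Intell. Res. **2**, pp. 501-539.

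[6] W.W. Cohen (1995), *Pac-learning recursive logic programs: negative results*, J. Artif. Intell. Res. **2**, pp. 541-573.

[7] E.M. Gold (1967), *Language identification in the limit*, Information and Control **10**, pp. 447-474.

[8] R. Impagliazzo, R. Paturi and F. Zane (2001), *Which problems have strongly exponential complexity?*, J. Comput. Syst. Sci. **63**, pp. 512-530.

[9] R. Kannan (1987), *Minkowski's convex body theorem and integer programming*, Math. Oper. Res. **12**, pp. 415-440.

[10] M. Kearns and L. Valiant (1994), *Cryptographic limitations on learning Boolean formulae and finite automata*, JACM **41**, pp. 67-95.

[11] M.R.K. Krishna Rao (2000), *Some classes of Prolog programs inferable from positive data*, Theoret. Comput. Sci. **241**, pp. 211-234.

[12] M.R.K. Krishna Rao (2005), *A class of Prolog programs with non-linear outputs inferable from positive data*, Proc. ALT'05.

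[13] M.R.K. Krishna Rao, *Learning recursive Prolog programs with local variables from examples*.

[14] M.R.K. Krishna Rao and A. Sattar (2001), *Polynomial-time learnability of logic programs with local variables from entailment*, Theoret. Comput. Sci. **268**, pp. 179-198.

[15] J.-L. Lassez, M.J. Maher and K. Marriott (1988), *Unification revisited*, in *Foundations of Deductive Databases and Logic Programming*, Morgan Kaufmann.

[16] G. Laurence, A. Lemay, J. Niehren, S. Staworko and M. Tommasi (2014), *Learning sequential tree-to-word transducers*, Proc. LATA'14.

[17] A. Lemay, S. Maneth and J. Niehren (2010), *A learning algorithm for top-down XML transformations*, Proc. PODS'10.

[18] N. Littlestone (1989), *From on-line to batch learning*, Proc. COLT'89.

[19] J. Lubin, N. Collins, C. Omar and R. Chugh (2020), *Program sketching with live bidirectional evaluation*, Proc. ICFP'20, arXiv:1911.00583.

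[20] W. Maass (1991), *On-line learning with an oblivious environment and the power of randomization*, Proc. COLT'91.

[21] M. Mayer, J. Hamza and V. Kunčak (2017), *Proactive synthesis of recursive tree-to-string functions from examples*, Proc. ECOOP'17, arXiv:1701.04288.

[22] L. Pitt (1989), *Inductive inference, DFAs, and computational complexity*, Proc. AII'89, LNCS **397**, pp. 18-44.

[23] A. Solar-Lezama (2008), *Program Synthesis by Sketching*, Ph.D. thesis, University of California, Berkeley.
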